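# Two-Bit Peer Prediction for Academic Peer Review

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction can reward honest reviews without a ground truth, but it scales badly. A review of $L$ bits has $2^L$ possible values, and a designer who does not know the prior typically asks for a forecast over all of them. We show that two yes/no questions suffice. We give a mechanism for three heterogeneous reviewers of one paper that collects their reviews and then two further bits in total, whatever the value of $L$. It does not know the prior, and its payments are non-negative and bounded. Honest, full-effort reviewing is an equilibrium, and it is the best equilibrium for every reviewer individually, net of effort costs. Under full support and stochastic relevance both statements are strict, up to relabeling. We also prove nearly matching lower bounds. The mechanism's budget is optimal up to a logarithmic factor. It shows one reviewer at most $2L-1$ bits of her peers' reviews, and every mechanism with polynomial messages and payments must show $2L-O(\log L)$.

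## 1 Introduction

A conference that wants to pay for careful reviews cannot check them against a ground truth. It can only compare them with each other. It has about three reviewers per paper, it does not know how their opinions are distributed, and each opinion is a long object: a list of scores, or a page of text.

Srinivasan and Morgenstern (2021) proposed auctioning review slots and using the revenue to pay reviewers through a peer prediction mechanism, H-DIPP. It copes with long reviews by eliciting predictions one criterion at a time. This comes at a price. The mechanism it builds on (Schoenebeck and Yu, 2020) makes truth-telling the equilibrium with the highest total payment, and that guarantee is lost. In addition, payments can be arbitrarily negative, and the hyperparameters are tuned to the prior. Later work on text reviews (Lu et al., 2024) regards forecasts as too large to communicate, and assumes instead that a language model approximates the prior.

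In this work we show that none of these concessions is needed, and we identify the two that are: reviewers must be shown each other's reviews, and the budget must grow with the length of a review. The process is as follows.

1. **Reviewing** (*unchanged*): Three reviewers read the paper and submit reviews.
2. **Sampling**: The mechanism draws roles, one position in one review, and random prices.
3. **Two Questions**: It asks the panel two yes/no questions in total.
4. **Payment**: Each reviewer receives an amount between zero and a cap announced in advance.

Section 2 describes the goals and obstacles, Section 3 presents the mechanism and the lower bounds, Section 4 covers related work, and Section 5 discusses limitations. All proofs are in the appendices.

**Main Contributions.** We make two main contributions. (1) We give a single-task mechanism that needs two bits beyond the reviews, has bounded non-negative payments, and makes honest effort every reviewer's best equilibrium (Theorems 1 and 2). (2) We prove that peer prediction with an unknown prior requires interaction, and we determine the necessary disclosure up to an additive logarithmic term and the necessary budget up to a logarithmic factor (Theorems 3 and 4).

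## 2 Background

We use the roles of Schoenebeck and Yu (2020). An *expert* predicts the review of a *target*, with or without seeing the review of a *source*. Under the log scoring rule, the expected improvement from seeing the source is a conditional mutual information, which garbling the reviews cannot increase.

### 2.1 Motivations for the Design

**M1 Short Reports**: The work asked of a reviewer beyond her review should not grow with the number of possible reviews.

**M2 Equilibrium Selection**: Uninformative equilibria exist, so every reviewer should prefer the honest one, even after paying for her effort.

**M3 A Fixed Budget**: No reviewer should owe credits, and the conference should know its largest possible bill.

**M4 No Knowledge of the Prior**: The same rules should serve every panel.

### 2.2 Challenges

The chain rule reduces a long prediction to the prediction of one random bit, and a bet at random odds reduces that to a yes/no answer. These standard steps address M1. Three difficulties remain.

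**C1 Bounded Scores**: Once the log score is replaced by a bounded one, the expert's improvement is no longer a mutual information, and recoding a review can increase it.

**C2 No Neutral Party**: A correcting payment must go to someone. But the expert's final prediction depends on the actions of all three reviewers, so a correction based on it distorts the recipient's incentives.

**C3 Experts Like Dull Reviews**: An expert scores best when her target is uninformative. An equilibrium can therefore maximize the panel's total payment without being preferred by each member.

## 3 A Two-Bit Mechanism for Academic Peer Review

**Summary.** We call our mechanism Two-Bit Peer Prediction (2BPP). The expert guesses one bit of the target's review, and she and the source are both charged for a wrong guess. *Before* she sees the source's review, she is offered insurance on that guess at a random premium. Her decision gives a bounded, unbiased estimate of the Shannon entropy she expects to be left with, which resolves C1. It does not depend on the source's review, so the source can safely be paid any function of it, which resolves C2. For C3, the expert is refunded her expected charges, as estimated by another reviewer's bet. That reviewer's expected winnings are taken back in the same way, and so on. Only one random link of this chain is ever played.

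### 3.1 Setup

**Notation.** Reviewers $A,B,C$ assess one paper. A review is an element of a set $\Sigma\subseteq\{0,1\}^L$, which may encode scores on many criteria or a text. With full effort, reviewer $k$ observes her assessment $X_k\in\Sigma$. She submits $\hat X_k\in\Sigma$. We write $x^m$ for bit $m$ of $x$ and $x^{<m}$ for the bits before it. Entropy $H$ and mutual information $I$ are in nats.

**Mechanism Design Background.** A strategy specifies a reviewer's effort, her review and her answers, all possibly randomized. Effort is chosen privately at the start, and reviewers communicate only with the mechanism. *Equilibrium* means Bayesian Nash equilibrium. It is *strict* if every unilateral deviation that changes an action with positive probability lowers the deviator's utility.

**Utility Function.** Reviewer $k$'s utility $U_k$ is the expectation of her payment $r_k$ minus her cost of effort.

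### 3.2 Model Preliminaries

The triple $(X_A,X_B,X_C)$ has a prior $\mathbb P$ that is common knowledge among the reviewers and unknown to the mechanism. The following standard conditions are needed only for strictness.

**Definition 1 (Regular Prior).** The prior is *regular* if it has full support on $\Sigma^3$ and is stochastically relevant: $\mathbb P(X_{-k}\mid X_k=x)\ne\mathbb P(X_{-k}\mid X_k=x')$ for every $k$ and all $x\ne x'$.

**Effort.** A *garbling* of $X_k$ is a finite random variable generated from $X_k$ and independent noise. In place of full effort, reviewer $k$ may take one of finitely many *shortcuts*. Each saves some cost and reveals only a garbling of $X_k$. Stopping partway up a hierarchy of criteria (Kong and Schoenebeck, 2018; Srinivasan and Morgenstern, 2021) is a shortcut. So are skimming and stopping at the first flaw.

For a garbling $W$ of $X_A$, define its *information loss*

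$$
\begin{aligned}
\mathrm{Loss}_A(W)&=\big[I(X_A;X_B\mid X_C)-I(W;X_B\mid X_C)\big]+\big[I(X_A;X_C\mid X_B)-I(W;X_C\mid X_B)\big]\\
&=I(X_A;X_B\mid W,X_C)+I(X_A;X_C\mid W,X_B),
\end{aligned}
$$

and similarly for $B$ and $C$. Garbling $W$ further cannot decrease the loss.

**Definition 2 (Instance).** Let $c>0$ and $0<\ell\le1$. A *$(c,\ell)$-instance* consists of a prior and sets of shortcuts such that every shortcut saves at most $c$ and has loss at least $\ell$.

Under a regular prior, every shortcut that fails to reveal $X_k$ has positive loss (Lemma 3). The designer knows only $\Sigma$, $c$ and $\ell$. In particular, she does not know which parts of a review are cheap.

### 3.3 Mechanism and Payments

For $\theta\in(0,1)$ write $\tau=\theta(1-\theta)$. The hyperparameters are

$$
\lambda=\frac{16c}{\ell},\qquad \eta=\Big(\frac{\ell}{16L}\Big)^2,\qquad Z=\int_0^1\frac{d\theta}{\tau+\eta},\qquad \Lambda=12ZL\lambda .
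$$

**Reports.** After the reviews are in, the mechanism independently draws:

- a uniform assignment $(e,s,g)$ of the reviewers to the roles of expert, source and target;
- a uniform position $m\in\{1,\dots,L\}$ and a fair coin $\sigma\in\{0,1\}$;
- a threshold $\theta$ with density $1/(Z(\tau+\eta))$, and uniform prices $u_0,u_1,\ldots\in[0,1]$;
- a depth $K\geq 0$ with $\Pr(K=j)=2^{-(j+1)}$, which it does not announce.

It has the following questions available. Each is asked privately and answered with one bit.

- *Question 0 (insurance).* The expert is told the roles, $m,\sigma,\theta,u_0$ and the prefix $\hat X_g^{<m}$. She answers $b_0$, where $b_0=1$ insures half of her exposure on the guess at premium $\tau u_0$.
- *The guess.* After Question 0, the expert is shown $\hat X_s$ if $\sigma=1$, and nothing if $\sigma=0$. She gives a guess $a$ of the bit $Y=\hat X_g^m$.
- *Question $j\ge1$ (forecast).* Let $f_j$ be the source for odd $j$ and the target for even $j$. She is told the roles, $j$ and $u_j$. She answers $b_j$, where $b_j=1$ buys the quantity $z_{j-1}$ below at price $u_j$.

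**Payments.** Define the error charge $D$, the bonus $J$, and the quantities $z_j\in[0,1]$ by

$$
D=\theta\,\mathbf 1\{a=1,Y=0\}+(1-\theta)\,\mathbf 1\{a=0,Y=1\},\qquad J=(\tau+\eta)\,\mathbf 1\{b_0\ne\sigma\},
$$

$$
z_0=\tau b_0(2-u_0)+J,\qquad z_j=b_ju_j\quad(j\ge1).
$$

**Mechanism 1 (2BPP).** Collect the reviews, make the draws, and act on one row of the table. Transfers not listed are zero.

| Depth | Questions asked | Transfers |
|---|---|---|
| $K=0$ | Question 0, then the guess | expert: $-b_0\tau u_0-(2-b_0)D$; source: $\tau b_0-D+2J$ |
| $K=1$ | Questions 0 and 1 | source: $b_1(z_0-u_1)$; expert: $2b_1$ |
| $K=j\ge2$ | Questions $j-1$ and $j$ | $f_j$: $b_j(z_{j-1}-u_j)$; $f_{j-1}$: $-2b_j$ |

Pay each reviewer $r_k=\Lambda\,(2+\text{her transfer})$.

Every transfer lies in $[-2,2]$, and $Z\le 8\ln(16L/\ell)$ by Lemma 2. Hence, whatever the reviewers do,

$$
0\le r_k\le4\Lambda=O\!\Big(\frac{cL}{\ell}\log\frac{2L}{\ell}\Big).
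$$

### 3.4 Equilibria

Let $S_k$ denote what reviewer $k$ knows when she submits: her effort choice, her observation and her review. It is a garbling of $X_k$. We first show that in equilibrium all three reviewers are paid the same amount of information.

**Lemma 1 (Equilibrium Payments).** *In every equilibrium, every reviewer $k$ has $\mathbb E[r_k]=2\Lambda+3L\lambda+\lambda\mathcal I$, where*

$$
\mathcal I=I(\hat X_B;\hat X_C\mid S_A)+I(\hat X_A;\hat X_C\mid S_B)+I(\hat X_A;\hat X_B\mid S_C).
$$

In the *honest profile*, everyone exerts full effort, submits $\hat X_k=X_k$, and answers optimally given her posterior. This is well defined by recursion, because the best answer to Question $j\geq 1$ depends only on how Question $j-1$ is answered. Answers after events of probability zero are arbitrary. Let $U_k^*$ be reviewer $k$'s utility in this profile.

**Theorem 1 (Truthfulness and Effort).** *In every $(c,\ell)$-instance, the honest profile is an equilibrium of 2BPP. It is strict if the prior is regular.*

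Lemma 1 does not by itself make this equilibrium the best one. Shortcuts save effort, and a poorly informed expert can *raise* a conditional mutual information. The next theorem controls both effects.

**Theorem 2 (Honest Effort Is Best for Everyone).** *In every $(c,\ell)$-instance, every equilibrium of 2BPP satisfies, for each reviewer $k$,*

$$
U_k\le U_k^*-\frac{3c}{\ell}\sum_{i\in\{A,B,C\}}\mathrm{Loss}_i(\hat X_i).
$$

*The sum is positive if anyone takes a shortcut with positive probability. Under a regular prior it is positive unless every reviewer exerts full effort and submits her assessment through a fixed permutation of $\Sigma$.*

The theorem covers mixed and asymmetric equilibria. Permutations cannot be excluded without knowledge of the prior (Kong and Schoenebeck, 2019).

### 3.5 Disclosure and Budget

We now consider arbitrary mechanisms. A mechanism draws a random seed independent of the assessments, exchanges private messages with the reviewers for any number of rounds, and pays. It may tell them anything about the seed at no charge. It has

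- *length* $n\ge1$ if each reviewer sends at most $n$ bits, including any review;
- *disclosure* $d$ if, for each fixed seed, the sequence of messages that a reviewer receives, including the requests for her bits, takes at most $2^d$ values;
- *cap* $\bar r$ if all payments lie in $[0,\bar r]$.

A mechanism with simultaneous reports has $d=0$. 2BPP has $n=L+2$ and $d=2L-1$. In this subsection $\Sigma=\{0,1\}^L$.

**Theorem 3 (Interaction Is Necessary).** *Consider a mechanism with length $n$, disclosure $d$ and cap $\bar r$.*

*(a) Let $L\ge2$ and $\ell\le1/4$. If every $(c,\ell)$-instance with a regular prior has an equilibrium in which all reviewers exert full effort, then*

$$
n\,2^d\ge\Big(\frac{c}{3\bar r}\Big)^2\,2^{2L}.
$$

*(b) Let $L$ be even and sufficiently large, and let $\ell\le1/300$. If this is required only when the assessments are also i.i.d. conditional on the paper, then $n\,2^d\ge(c/(16\bar r))^2\,2^{L/2}$.*

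The theorem asks for neither truthfulness nor equilibrium selection. It shows that a mechanism with simultaneous reports needs exponential messages or exponential payments merely to sustain effort. If $n$ and $\bar r/c$ are polynomial in $L$, part (a) gives $d\ge2L-O(\log L)$, which is almost the length of two whole reviews.

**Theorem 4 (The Budget Is Necessary).** *Consider a mechanism with non-negative payments and unlimited communication. Suppose that in every $(c,\ell)$-instance some full-effort equilibrium has the highest total utility among all equilibria. Then in some instance, where each reviewer's effort costs only $c$, this equilibrium has expected total payment at least*

$$
3c\,\lfloor1/\ell\rfloor\,\big(L-\lceil\log_2(1/\ell)\rceil\big).
$$

Thus for $L\ge2\lceil\log_2(1/\ell)\rceil$, the budget of 2BPP is optimal up to a factor $O(\log(2L/\ell))$. The payment in Theorem 4 is mostly rent. A designer who does not know which part of a review is expensive must also pay for the free parts.

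## 4 Related Work

### 4.1 Peer Prediction for Peer Review

Our starting point is H-DIPP (Srinivasan and Morgenstern, 2021), which combines the effort hierarchy of Kong and Schoenebeck (2018) with differential peer prediction. Its authors leave open how the honest equilibrium compares with other informative equilibria, how serious negative payments are, and how to set hyperparameters without the prior. We address these questions with a different mechanism.

Lu et al. (2024) obtain approximate truthfulness for text, assuming that a language model is close to the prior. Qiu et al. (2026) run differential peer prediction on text, with language models as experts who supply log-probabilities. 2BPP needs no model and no probability reports, and its guarantees are exact.

### 4.2 Information Elicitation without Verification

Miller et al. (2005) assume a known prior. Single-task mechanisms that drop this assumption generally elicit a distribution over the signal space (Prelec, 2004; Radanovic and Faltings, 2013; Zhang and Chen, 2014). Baillon (2017) replaces forecasts by bets for binary signals. Multi-task mechanisms avoid forecasts by using many similar tasks; the DMI mechanism uses $2|\Sigma|$ of them (Kong, 2020).

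The closest work is Schoenebeck and Yu (2020), from which we take the three roles and the aim of paying conditional mutual information. Their mechanisms elicit full distributions, use the unbounded log score, do not model effort, and rank equilibria by total payment. Paying a source for the accuracy of the agent who sees her report goes back to Zhang and Chen (2014). Theorem 4 iterates an observation of Gao et al. (2016): a mechanism cannot tell which of several signals it is eliciting.

### 4.3 Scoring Rules and Communication

Random prices are due to Becker et al. (1964), and the decomposition of a scoring rule into threshold decisions to Schervish (1989). The insurance question follows Chambers and Lambert (2021), who elicit beliefs about future beliefs by offering options on later decisions. The refunds resemble the expected-externality payments of d'Aspremont and Gérard-Varet (1979), except that the expectations must themselves be elicited.

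Theorem 3 is a counting argument of the kind used for the index problem in communication complexity. It parallels the finding of Dobzinski et al. (2014) that efficient allocation requires interaction. We know of no earlier bound of this type for peer prediction.

## 5 Discussion

Long reviews need not make peer prediction harder to answer or weaken its equilibrium guarantees. They do make it more expensive and less confidential. Several issues remain.

**Financing.** A panel costs at most $12\Lambda$, so a slot auction with that reserve price never runs a deficit. We have not optimized the constants, which are large. We also have not analyzed agents who coordinate their bidding with their reviewing.

**Beliefs.** The answers are short, but we still assume a common prior and exact Bayesian reasoning. Question $j$ involves $j$ nested expectations, although its probability decays geometrically. Guarantees for boundedly rational reviewers would be valuable.

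**Scope.** Information loss is conditional on a third reviewer, so the guarantees do not reward facts on which all three always agree. Theorem 2 does not cover reviewers who communicate outside the mechanism.

**Remaining Gaps.** We do not know whether one question can replace two, or whether the logarithmic factor in the budget is needed.

## References

Baillon, A. (2017). Bayesian markets to elicit private information. *PNAS*.

Becker, G., DeGroot, M., and Marschak, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science*.

Chambers, C. and Lambert, N. (2021). Dynamic belief elicitation. *Econometrica*.

d'Aspremont, C. and Gérard-Varet, L.-A. (1979). Incentives and incomplete information. *Journal of Public Economics*.

Dobzinski, S., Nisan, N., and Oren, S. (2014). Economic efficiency requires interaction. *STOC*.

Gao, X. A., Wright, J., and Leyton-Brown, K. (2016). Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

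Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. and Schoenebeck, G. (2018). Eliciting expertise without verification. *EC*.

Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC*.

Lu, Y., Xu, S., Zhang, Y., Kong, Y., and Schoenebeck, G. (2024). Eliciting informative text evaluations with large language models. arXiv:2405.15077.

Massart, P. (2000). Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*.

Miller, N., Resnick, P., and Zeckhauser, R. (2005). Eliciting informative feedback: The peer-prediction method. *Management Science*.

Prelec, D. (2004). A Bayesian truth serum for subjective data. *Science*.

Qiu, T. A., Carroll, M., and Allen, C. (2026). Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. arXiv:2601.20299.

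Radanovic, G. and Faltings, B. (2013). A robust Bayesian truth serum for non-binary signals. *AAAI*.

Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics*.

Schoenebeck, G. and Yu, F.-Y. (2020). Two strongly truthful mechanisms for three heterogeneous agents answering one question. *WINE*.

Srinivasan, S. and Morgenstern, J. (2021). Auctions and peer prediction for academic peer review. arXiv:2109.00923.

Zhang, P. and Chen, Y. (2014). Elicitability and knowledge-free elicitation with peer prediction. *AAMAS*.

## Appendix A: Key Elements of the Analysis

If $Y=1$ has probability $q$, the expected error charge is $\theta(1-q)$ for the guess $a=1$ and $(1-\theta)q$ for $a=0$. So $a=\mathbf 1\{q>\theta\}$ is optimal, and uniquely so unless $q=\theta$. The minimum is

$$
\rho_\theta(q)=\min\{\theta(1-q),(1-\theta)q\}\le\tau .
$$

Let $h$ be the binary entropy function.

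**Lemma 2 (Threshold Decisions and Entropy).** *For all $q\in[0,1]$,*

$$
\int_0^1\frac{\rho_\theta(q)}{\tau}\,d\theta=h(q),\qquad h(q)-\frac{\ell}{8L}\le Z\,\mathbb E_\theta[\rho_\theta(q)]\le h(q).
$$

*Moreover, $Z\le8\ln(16L/\ell)$.*

*Proof.* The integral equals $\int_0^q\frac{1-q}{1-\theta}\,d\theta+\int_q^1\frac q\theta\,d\theta=h(q)$. Therefore

$$
h(q)-Z\,\mathbb E_\theta[\rho_\theta(q)]=\int_0^1\frac{\rho_\theta(q)}{\tau}\cdot\frac{\eta}{\tau+\eta}\,d\theta\in[0,\eta Z].
$$

Since $\tau\ge\theta/2$ on $(0,1/2]$, symmetry gives $Z\le4\ln(1+1/(4\eta))$. This is at most $4\ln(1/\eta)=8\ln(16L/\ell)$. Using $\ln(1+x)\le\sqrt x$, it is also at most $2/\sqrt\eta$. Hence $\eta Z\le2\sqrt\eta=\ell/(8L)$. ∎

**Lemma 3 (Zero Loss).** *Let the prior be regular.*

*(a) If $x\ne x'$, there are an ordering $(e,g)$ of $\{B,C\}$ and a value $x_e$ such that $\mathbb P(X_g\mid X_A=x,x_e)\ne\mathbb P(X_g\mid X_A=x',x_e)$.*

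*(b) If $\mathrm{Loss}_A(W)=0$, then $W$ determines $X_A$.*

*Proof.* (a) Let $p,p'$ be the laws of $(X_B,X_C)$ given $x$ and given $x'$. Both are positive. If all their conditionals agreed, $p/p'$ would be a function of $x_B$ alone and also of $x_C$ alone. It would then be constant, so $p=p'$, contradicting stochastic relevance.

(b) Zero loss gives $\mathbb P(X_g\mid x,x_e)=\mathbb P(X_g\mid w,x_e)$ for both orderings, every $x_e$, and every pair $(x,w)$ of positive probability. By (a), no $w$ is compatible with two values of $x$. ∎

**Lemma 4 (Massart, 2000).** *If $\mathcal F\subseteq[-\alpha,\alpha]^N$ is finite and $G_1,\dots,G_N$ are independent uniform signs, then $\mathbb E\max_{F\in\mathcal F}\sum_iG_iF_i\le\alpha\sqrt{2N\ln|\mathcal F|}$.*

## Appendix B: Proofs

A given assignment of roles, position and coin occur together with $K=0$ with probability $1/(24L)$. We repeatedly use

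$$
\frac{\Lambda}{24LZ}=\frac\lambda2. \tag{1}
$$

### Lemma 1 (Equilibrium Payments)

*Proof.* A question looks the same at every depth at which it is asked. We may therefore define the answers to all questions on one probability space, independently of $K$.

Question $j$ is asked when $K\in\{j,j+1\}$. When $K=j+1$, the respondent's payment does not depend on her answer. So in equilibrium her answer is almost surely optimal for the case $K=j$. We condition on the roles until the last step.

*Expert payment.* Fix $m$ and $\sigma$. Let $F=(S_e,\hat X_g^{<m})$. Let $F^+=(F,\hat X_s)$ if $\sigma=1$, and $F^+=F$ otherwise. Put $q=\Pr(Y=1\mid F^+)$. Since $2-b_0>0$, the expert guesses optimally whichever $b_0$ she chose. Her expected error charge at the time of Question 0 is therefore $\tau v$, where

$$
v=\mathbb E[\rho_\theta(q)\mid F,\theta]/\tau\in[0,1].
$$

Her expected transfer at $K=0$ is $-\tau\,(2v-b_0(v-u_0))$, so $b_0=\mathbf 1\{v>u_0\}$ almost surely. Averaging over $u_0$, this transfer has mean $-\tau(2v-v^2/2)$. Also, $b_0$ has mean $v$ and $b_0(2-u_0)$ has mean $2v-v^2/2$. Thus

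$$
\mathbb E[\text{expert's transfer}\mid K=0]=-\mathbb E[\tau b_0(2-u_0)],\qquad \mathbb E[\tau b_0]=\mathbb E[D]. \tag{2}
$$

*Bonus.* By the density of $\theta$ and Lemma 2,

$$
\mathbb E[(\tau+\eta)b_0\mid m,\sigma]=\frac1Z\int_0^1\frac{\mathbb E[\rho_\theta(q)]}{\tau}\,d\theta=\frac{H(Y\mid F^+)}Z .
$$

Also $\mathbb E[\tau+\eta]=1/Z$. Averaging over the coin gives

$$
\mathbb E[J\mid m]=\frac{H(Y\mid F)+1-H(Y\mid F,\hat X_s)}{2Z}=\frac{1+I(\hat X_s;\hat X_g^m\mid S_e,\hat X_g^{<m})}{2Z}.
$$

By the chain rule, averaging over $m$ gives

$$
\mathbb E[J]=\bar J_e:=\frac1{2Z}\Big(1+\frac{I(\hat X_s;\hat X_g\mid S_e)}L\Big).
$$

This depends on the roles only through the identity of the expert.

*Forecasts.* For $j\ge1$ let $\mu=\mathbb E[z_{j-1}\mid S_{f_j}]\in[0,1]$. The optimal answer is $b_j=\mathbf 1\{\mu>u_j\}$. Hence

$$
\mathbb E[b_j]=\mathbb E[z_{j-1}],\qquad \mathbb E[b_j(z_{j-1}-u_j)]=\mathbb E[\mu^2/2]=\mathbb E[z_j]. \tag{3}
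$$

So the bet of $f_j$ at depth $j$ and her charge at depth $j+1$ cancel:

$$
2^{-(j+1)}\,\mathbb E[z_j]-2^{-(j+2)}\cdot2\,\mathbb E[b_{j+1}]=0 .
$$

The series over $j$ converges absolutely, so all these terms may be dropped.

*Total.* By (2) and (3), the expert's expected transfer is

$$
-\tfrac12\mathbb E[\tau b_0(2-u_0)]+\tfrac14\cdot2\,\mathbb E[z_0]=\tfrac12\bar J_e .
$$

The source's is $\tfrac12\cdot2\bar J_e=\bar J_e$, and the target's is zero. Each reviewer is the expert in two of the six assignments, and is the source once with each peer as expert. Her expected transfer is therefore

$$
\frac{\bar J_A+\bar J_B+\bar J_C}6=\frac{3+\mathcal I/L}{12Z}.
$$

Adding 2 and multiplying by $\Lambda=12ZL\lambda$ proves the lemma. ∎

### Theorem 1 (Truthfulness and Effort)

*Proof.* Let $B$ and $C$ be honest. We split $A$'s transfer into the term $-D$ that she receives as source, and the remainder.

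*The remainder.* This does not depend on $A$'s review. When she is the expert, her review is not used. When she is the source, $b_0$ is chosen before her review is shown. When she is the target, her transfers involve only Questions $j\ge1$, whose respondents see no reviews.

The remainder is thus the payoff of a decision problem about variables that she cannot influence. Since a shortcut reveals a garbling of $X_A$, it is maximized by full effort and honest answers. Given full effort, the optimal answers are almost surely unique, because $\theta$ and the prices have densities.

*Reviews.* When $\sigma=0$, the charge $D$ does not depend on the source. When $\sigma=1$ and $A$ is truthful, the expert makes the optimal guess given $(X_A,X_e,X_g^{<m})$. So truth-telling minimizes the expected charge, conditional on each value of these variables.

Suppose that the prior is regular and that $A$ observes $x$ but submits $x'\ne x$. Take $(e,g)$ and $x_e$ from Lemma 3(a). Two different full-support laws on $\Sigma$ have different next-bit probabilities $q\ne q'$ after some prefix of positive probability. For $\theta$ strictly between $q$ and $q'$, the expert's guess is then strictly worse. So the false review strictly increases the expected charge.

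*Effort.* Suppose that $A$ takes a shortcut and observes $W$. When she is the source and $\sigma=1$, the guess depends only on $(W,X_e,X_g^{<m})$ and independent randomness. By Lemma 2,

$$
Z\,\mathbb E[D]\ge H(X_g^m\mid W,X_e,X_g^{<m})-\frac{\ell}{8L}.
$$

Under honest play, $Z\,\mathbb E[D]\le H(X_g^m\mid X_A,X_e,X_g^{<m})$. Sum the difference over $m$ and over both assignments in which $A$ is the source. By (1) and the chain rule, the shortcut lowers her expected payment by at least

$$
\frac\lambda2\Big(\mathrm{Loss}_A(W)-\frac\ell4\Big)\ge\frac{3\lambda\ell}8=6c .
$$

It saves at most $c$. The same arguments apply to $B$ and $C$. ∎

### Theorem 2 (Honest Effort Is Best for Everyone)

*Proof.* Fix an equilibrium. Let $p_k$ be the probability that $k$ takes a shortcut, and put $\delta_k=\mathrm{Loss}_k(\hat X_k)$. The effort choice is independent of the assessments, and the review adds only independent noise to the observation. So $\mathrm{Loss}_k(S_k)$ is the average loss of $k$'s effort choices. Since $\hat X_k$ is part of $S_k$,

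$$
\delta_k\ge\mathrm{Loss}_k(S_k)\ge\ell p_k. \tag{4}
$$

*An expert leaves little useful information unread.* Suppose that $C$ takes a shortcut $t$ with positive probability. Consider the following deviation on that event. She exerts full effort, simulates the shortcut's observation from $X_C$, and acts as before, with one exception. When she is the expert, $B$ is the target and $\sigma=0$, she makes the optimal guess using $X_C$ as well.

This costs at most $c$, and the only part of her transfer that changes is $-(2-b_0)D$. Conditional on her old information, the draws and $b_0$, the expectation of $D$ weakly falls. Its coefficient $2-b_0$ is at least 1. By Lemma 2, (1) and the chain rule, her gain conditional on $t$ is at least

$$
\frac\lambda2\Big(I(X_C;\hat X_B\mid S_C,\ \text{effort}=t)-\frac\ell8\Big).
$$

In equilibrium this is at most $c$. So the mutual information is at most $2c/\lambda+\ell/8=\ell/4$. Under full effort it is zero. Averaging over effort and using (4),

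$$
I(X_C;\hat X_B\mid S_C)\le\ell p_C/4\le\delta_C/4. \tag{5}
$$

*Comparing information.* Given $X_C$, the variable $S_C$ is independent of $(\hat X_A,\hat X_B)$. Therefore

$$
I(\hat X_A;\hat X_B\mid S_C)\le I(\hat X_A,X_C;\hat X_B\mid S_C)=I(X_C;\hat X_B\mid S_C)+I(\hat X_A;\hat X_B\mid X_C).
$$

By data processing, the last term is at most

$$
\tfrac12I(\hat X_A;X_B\mid X_C)+\tfrac12I(X_A;\hat X_B\mid X_C).
$$

Add the corresponding bounds for all three experts. Let $\mathcal I^*$ be the value of $\mathcal I$ in the honest profile. By (5) and the definition of the loss,

$$
\mathcal I\le\frac14\sum_i\delta_i+\mathcal I^*-\frac12\sum_i\delta_i=\mathcal I^*-\frac14\sum_i\delta_i .
$$

*Comparing utilities.* Lemma 1 applies to this equilibrium and, by Theorem 1, to the honest one. Reviewer $k$ saves at most $cp_k\le c\delta_k/\ell$ in effort. Hence

$$
U_k-U_k^*\le-\frac{4c}\ell\sum_i\delta_i+\frac c\ell\,\delta_k\le-\frac{3c}\ell\sum_i\delta_i .
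$$

If every $\delta_i$ is zero, then (4) shows that nobody takes a shortcut. Under a regular prior, Lemma 3(b) also shows that different assessments lead to disjoint sets of reviews. Assessments and reviews both range over the finite set $\Sigma$, so each reporting rule is a permutation. ∎

### Theorem 3 (Interaction Is Necessary)

*Proof.* Put $\kappa=n2^d$ and fix the seed. A pure strategy of a reviewer with a given assessment induces a *plan*: the at most $n$ bits that she sends along each sequence of messages she may receive. There are at most $2^\kappa$ plans. A *table* $\pi$ assigns a plan to each reviewer and each assessment, so there are at most $2^{3|\Sigma|\kappa}$ tables.

The seed and the table determine $A$'s payment $r_\pi(x)\in[0,\bar r]$ at each $x\in\Sigma^3$. A full-effort strategy profile induces a distribution over tables for each seed. This distribution may depend on the prior, but the set of tables does not.

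**(a)** Let $M=2^{L-1}$, and write an assessment as $(w,y)\in\{1,\dots,M\}\times\{\pm1\}$. Draw independent uniform signs $G(\mathbf w)$ for the $M^3$ triples $\mathbf w=(w_A,w_B,w_C)$, and let

$$
\mathbb P_G(x)=(2M)^{-3}\big(1+\tfrac12G(\mathbf w)\,y_Ay_By_C\big).
$$

Each reviewer has one shortcut, which reveals only her $w$ and saves $c$. Its loss is $2(\ln2-h(1/4))>1/4$.

The prior has full support. It fails to be regular only if two parallel slices of $G$ agree up to sign. This has probability at most $3M(M-1)2^{-M^2}\le1/2$.

Suppose that $\mathbb P_G$ is regular, and take a full-effort equilibrium. Reviewer $A$ can take the shortcut, toss a coin for $y_A$, and play as though the result were her assessment. The triple being played is then uniform on $\Sigma^3$. This must lower her expected payment by at least $c$. Define

$$
F_\pi(\mathbf w)=\frac18\sum_{y_A,y_B,y_C}y_Ay_By_C\,r_\pi(x)\in[-\bar r/2,\bar r/2].
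$$

Bounding the average over tables by the maximum, we obtain

$$
c\le\Phi(G):=\mathbb E_{\rm seed}\max_\pi\frac1{2M^3}\sum_{\mathbf w}G(\mathbf w)F_\pi(\mathbf w).
$$

A table that ignores the assessments has $F_\pi=0$, so $\Phi(G)\ge0$ for every $G$. Averaging over $G$ and applying Lemma 4 for each seed,

$$
\frac c2\le\mathbb E[\Phi(G)]\le\frac{\bar r}{4M^3}\sqrt{2M^3\cdot6M\kappa\ln2}\le\frac{3\bar r\sqrt\kappa}{4M}.
$$

Since $2M=2^L$, this proves (a).

**(b)** Let $M=2^{L/2}$ and identify $\Sigma$ with $\mathbb F_M^2$. The paper is a polynomial $\omega$ of degree at most 2 over $\mathbb F_M$. Draw independent uniform signs $G(\omega)$ for the $M^3$ polynomials, and give $\omega$ probability proportional to $1+G(\omega)/2$.

Given $\omega$, each reviewer independently observes a point $(w,y)$ with $w$ uniform. With probability $1/2$ she is *accurate* and $y=\omega(w)$. Otherwise $y$ is uniform. This prior is conditionally i.i.d. and has full support. Each reviewer has one shortcut, which reveals only $w$ and saves $c$.

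*The instance qualifies with probability $1-o(1)$.* For a set $U$ of points with distinct first coordinates, let $\bar G_U$ be the mean of $G$ over the polynomials through $U$. For $|U|\le2$ these are $O(M^4)$ means, each of at least $M$ signs. By Hoeffding's inequality, with probability $1-o(1)$ they all have absolute value at most $M^{-1/4}$. Assume this event.

Condition on distinct first coordinates. The density of the second coordinates relative to the uniform law is the average, over the set $U$ of accurate points, of $(1+\bar G_U/2)/(1+\bar G_\emptyset/2)$. For one or two reviewers this is $1+o(1)$. For three it is

$$
1+G(\omega_x)/16+o(1), \tag{6}
$$

where $\omega_x$ interpolates the three points. The error terms are uniform.

Thus, when the first coordinates are distinct, the law of $y_A$ given $(w_A,X_B,X_C)$ is at total variation distance $1/32-o(1)$ from its law given $(w_A,X_C)$. By Pinsker's inequality, each of the two terms of the loss is at least $1/512-o(1)$. So the loss exceeds $1/300$ for large $L$.

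For stochastic relevance, fix points $x_A\ne x_A'$. Fix distinct $w_B,w_C$ that avoid their first coordinates. As $(y_B,y_C)$ varies, the interpolants through $x_A$ and through $x_A'$ form at least $M^2-M$ disjoint pairs of distinct polynomials. Except with probability $2^{-(M^2-M)}$, some pair has opposite signs, and then (6) shows that the two posteriors differ. A union bound over pairs of points gives regularity.

*The incentive bound.* Let $A$ take the shortcut and draw $y_A$ uniformly. Let $F_\pi(\omega)\in[-\bar r,\bar r]$ be the resulting drop in her expected payment under table $\pi$, conditional on $\omega$. It does not depend on $G$.

If $\omega$ were uniform and $w_A\notin\{w_B,w_C\}$, the deviation would not change the law of the three points. Hence $M^{-3}\sum_\omega F_\pi(\omega)\le2\bar r/M$. The normalizing constant of the law of $\omega$ is at least $M^3/2$. So a full-effort equilibrium implies

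$$
\frac c2\le\frac{2\bar r}M+\mathbb E_{\rm seed}\max_\pi\frac1{2M^3}\sum_\omega G(\omega)F_\pi(\omega).
$$

The right side is non-negative for every $G$, and for large $L$ the inequality holds for at least half of all $G$. By Lemma 4,

$$
\frac c4\le\frac{2\bar r}M+\frac{\bar r}{2M^3}\sqrt{2M^3\cdot3M^2\kappa\ln2}\le4\bar r\sqrt{\kappa/M}.
$$

This proves (b). ∎

### Theorem 4 (The Budget Is Necessary)

*Proof.* Let $R=\lfloor1/\ell\rfloor$ and $L'=L-\lceil\log_2(1/\ell)\rceil$. We may assume $L'\geq1$. An assessment consists of a tag in $\{1,\dots,R\}$ and $L'$ further bits. Number the $RL'$ pairs (tag, position) in any order.

For $0\le i\le RL'$, define a prior $\mathbb P_i$ as follows. All reviewers have the same uniform tag. At each position that forms one of the first $i$ pairs with this tag, their three bits are uniform subject to even parity, independently across positions. All other bits are zero.

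Instance 0 has prior $\mathbb P_0$ and no shortcuts. In instance $i\ge1$, the prior is $\mathbb P_i$ and full effort costs $c$. Each reviewer has one free shortcut, which replaces the bit of pair $i$ by zero when the tag matches. Its loss is $2\ln2/R\ge\ell$. So all of these are $(c,\ell)$-instances.

Let $\mathbf s_i$ be the full-effort equilibrium of instance $i$ given by the hypothesis, and let $\Pi_i$ be its expected total payment. In instance $i\geq1$, suppose that everyone takes the shortcut and then follows $\mathbf s_{i-1}$. Their observations have law $\mathbb P_{i-1}$, so nobody gains by changing her messages. A reviewer who switches to full effort learns at most a fair coin that is independent of all three observations. She could have tossed this coin herself for free.

This profile is therefore an equilibrium of instance $i$, with total utility $\Pi_{i-1}$. The hypothesis gives $\Pi_i-3c\ge\Pi_{i-1}$. Since $\Pi_0\ge0$, we conclude that $\Pi_{RL'}\ge3cRL'$. ∎

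**Remark.** The priors in this proof are not regular, but Theorems 1 and 2 cover them. A cap of the same order is needed for regular priors too, when $\ell\le1/4$. Take $L$ independent triples of bits, each uniform given its parity and even with probability $3/4$. A shortcut that erases the whole assessment with probability $4\ell/L$ has loss at least $\ell$. A reviewer who takes it loses at most $4\ell\bar r/L$ in payment. If it saves $c$, full effort therefore requires $\bar r\ge cL/(4\ell)$.
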